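# Sharp convergence rates of policy iteration for truncated continuous-time Markov games with average payoff criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether policy iteration slows down as the finite approximations $\mathcal G_n$ of a denumerable zero-sum continuous-time Markov game with average payoff are refined. Besides compactness, continuity and accessibility conditions, we assume that the payoff rate is $O(w)$ and that $w^\delta$ satisfies a drift inequality for some $\delta>1$. We bound the error after $k$ iterations by an explicit function of $k$, uniformly for all large $n$. The bound is attained in the worst case, up to constant factors in the error and in $k$. For transition rates that are $O(w)$, the worst-case order is $k^{1-\delta}$. For $\delta=1$, uniform convergence can fail. The results are applied to a population system.

*Keywords:* Continuous-time zero-sum Markov games; Average payoff; Policy iteration algorithm; Unbounded transition rates; Rate of convergence

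## 1. Introduction

We deal with a two-person zero-sum continuous-time Markov game $\mathcal G$ with denumerably many states, unbounded payoff and transition rates, and the long-run average criterion. Conditions for the existence of a value and of optimal stationary strategies are well known [3,13]. To compute the value, Lorenzo, Hernández-Noriega and Prieto-Rumeau [11] replace $\mathcal G$ with finite games $\mathcal G_n$, and solve these by a policy iteration algorithm (PIA). The algorithm, which in discrete time goes back to Hoffman and Karp [7], alternates an optimization step with a minimax improvement step.

The PIA converges on each $\mathcal G_n$, but the transition rates of these games grow without bound. *Does the number of iterations needed for a given accuracy stay bounded as $n\to\infty$, and if so, how large is it?*

Our answer holds under compactness, continuity and accessibility conditions, when the payoff rate is $O(w)$ and $w^\delta$ has drift at most $-c(i)w^\delta(i)$ outside a finite set, where $\delta>1$ and $\inf_i c(i)>0$. Let $\kappa(i)$ be the squared Hellinger diameter of the set of transition rate vectors available in state $i$, and put
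$$\omega(t)=\sup_{i}\; w(i)^{1-\delta}\exp\Big(-\frac{t}{1+\kappa(i)/c(i)}\Big).\tag{1.1}$$
We prove the following.

- The error after $k$ iterations is at most $C\omega(k/C)$, both for all large $n$ and for $\mathcal G$ itself (Theorem 3.1). Since $\omega(t)\to0$, the convergence is uniform in $n$, however fast the transition rates grow.
- For each prescribed growth of $\kappa$ in terms of $w$, this bound is attained in the worst case, up to the constants (Theorem 4.1). If the transition rates are at most $w$, as in [11], the worst-case error has order exactly $k^{1-\delta}$.
- The condition $\delta>1$ cannot be relaxed to $\delta=1$. In that case the number of iterations needed for a fixed accuracy may tend to infinity with $n$ (Theorem 4.2).

Global rates for policy iteration in games are usually obtained by comparison with value iteration; see [6] for discounted games. For finite average games with perfect information, Akian and Gaubert [1] obtain the contraction factor $1-1/\mathcal T$, where $\mathcal T$ bounds the mean number of steps needed to reach a fixed state. After uniformization, $\mathcal T$ is at least proportional to the largest transition rate of $\mathcal G_n$, so such bounds degenerate. We do borrow from [1] the device of adding to the bias a multiple of a bound on the return time. For one player and infinitely many states, the convergence of average policy iteration is studied in [12] and [4, Chapter 7]. We know of no earlier rate that is uniform over the truncations of an average model with unbounded transition rates, even for one player.

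There are related results for controlled diffusions. Kerimkulov, Šiška and Szpruch [10] prove geometric convergence on a finite horizon by means of a Girsanov transformation, and their bound on the Girsanov kernel is analogous to a bound on $\kappa$. Wang and Zhou [15] allow unbounded coefficients and obtain algebraic rates for one player and a large discount rate, leaving the optimal exponents for their model open. Finally, the exponent $\delta-1$ is the one suggested by the polynomial drift theory of [9], applied to the jump chain.

Throughout, $\mathbf I_D$ is the indicator of a set $D$ and $x^+=\max\{x,0\}$. We write $\|u\|_w=\sup_i|u(i)|/w(i)$, and $\mathcal B_w$ is the space of functions with finite $w$-norm on the state space under consideration.

Section 2 contains the model and some preliminary results. The upper bound is proved in Section 3, and its sharpness in Section 4. Section 5 treats a population system.

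## 2. Model, assumptions, and preliminary results

The game $\mathcal G$ is given by:

- The state space $S=\{0,1,2,\ldots\}$.
- Metric spaces $A(i)$ and $B(i)$ of actions in state $i$ for player 1 (the maximizer) and player 2 (the minimizer).
- Transition rates $q_{ij}(a,b)$, nonnegative for $j\ne i$, with $\sum_jq_{ij}(a,b)=0$ and $q(i):=\sup_{a,b}\{-q_{ii}(a,b)\}<\infty$.
- A payoff rate $r(i,a,b)$.

We extend $q_{ij}$ and $r$ to mixed actions $\phi,\psi$ by integration. Randomized Markov strategies and the average payoff
$$J(i,\pi^1,\pi^2)=\limsup_{T\to\infty}\frac1T\,E^{i,\pi^1,\pi^2}\int_0^T r(x(t),a(t),b(t))\,dt$$
are as in [11]. A *generator* is a matrix $Q=(q_{ij}(\phi_i,\psi_i))$ obtained by choosing a pair of mixed actions in each state.

**Assumption 2.1.** There are $\delta>1$ and a nondecreasing function $w:S\to[1,\infty)$, with $w(i)\to\infty$, such that the following hold.

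(i) For some function $c\ge\underline c>0$, constant $d\ge0$ and finite set $D$, every generator satisfies $Qw^\delta(i)\le-c(i)w^\delta(i)+d\,\mathbf I_D(i)$ for all $i$.

(ii) $|r(i,a,b)|\le Mw(i)$ for some $M>0$.

(iii) The sets $A(i)$ and $B(i)$ are compact, and $r(i,\cdot,\cdot)$ and $q_{ij}(\cdot,\cdot)$ are continuous.

(iv) Under each pair of pure stationary strategies, state $0$ is accessible from every state.

The usual drift inequality has constant $c$. Condition (iv) is weaker than irreducibility. We do not assume that $q(i)\le w(i)$.

**Definition 2.2.** For $n\ge1$, a truncation $\mathcal G_n$ has state space $S_n=\{0,\ldots,n\}$ and arbitrary nonempty finite action sets $A_n(i)\subseteq A(i)$ and $B_n(i)\subseteq B(i)$. Its payoff and transition rates are those of $\mathcal G$, except that each jump from $i$ to $j>n$ is redirected to a state of $S_n$ that does not depend on the actions (for instance, to $n$). We put $\mathcal G_\infty=\mathcal G$ and $S_\infty=S$.

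The influence of the players on the dynamics is measured by
$$\kappa(i)=\sup_{(a,b),(a',b')}\ \sum_{j\ne i}\Big(\sqrt{q_{ij}(a,b)}-\sqrt{q_{ij}(a',b')}\Big)^2,\qquad K(i)=1+\frac{\kappa(i)}{c(i)}.$$
Up to a factor, the sum is the rate of the Hellinger process of two jump processes [8, Chapter IV]. Clearly $\kappa(i)\le2q(i)$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex and positively homogeneous, so mixing actions and redirecting jumps preserve the bound $\kappa(i)$. Thus any two generators $Q',Q''$ of $\mathcal G_n$ satisfy
$$\sum_{j\ne i}\Big(\sqrt{q'_{ij}}-\sqrt{q''_{ij}}\Big)^2\le\kappa(i).\tag{2.1}$$

We first reduce the set $D$ to a single state.

**Lemma 2.3.** *Under Assumption 2.1 there are $n_0\ge1$, $C_1\ge1$ and a function $V$ on $S$, with $V(0)=0$ and $w^\delta\le V\le C_1w^\delta$ off $0$, such that every generator of every $\mathcal G_n$, $n_0\le n\le\infty$, satisfies*
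$$QV(i)\le-c(i)V(i)/C_1\quad(i\ne0),\qquad QV(0)\le C_1.\tag{2.2}$$
*If $D=\{0\}$, we can take $n_0=1$ and any $C_1\ge1+d+q(0)(w^\delta(0)+d)$.*

*Proof.* Let $R_0=\{0\}$. Let $R_{m+1}$ consist of $R_m$ and the states from which every action pair has a positive rate into $R_m$. If $i\notin R:=\bigcup_m R_m$, the sets
$$\{(a,b):q_{ij}(a,b)=0\text{ for all }j\in R_m\}$$
are nonempty, compact and decreasing in $m$. Hence some action pair at $i$ has no transition into $R$. By Assumption 2.1(iv), it follows that $R=S$.

Let $m(i)=\min\{m:i\in R_m\}$. By compactness, each $i\ne0$ has a finite set $E_i\subseteq R_{m(i)-1}$ with $\min_{a,b}\sum_{j\in E_i}q_{ij}(a,b)>0$. Closing $D\cup\{0\}$ under $i\mapsto E_i$ gives a set $E$, which is finite because $m(\cdot)$ decreases at each step. Choose $\alpha\in(0,1)$ such that $\sum_{j\in E_i}q_{ij}(a,b)\ge\alpha(q(i)+1)$ for all $i\in E\setminus\{0\}$ and all actions. The function $\xi(i)=\alpha^{m(i)}\mathbf I_E(i)$ then satisfies $Q\xi\ge\xi$ off $0$.

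With $L=d/\min_E\xi$, the function $w^\delta+L(1-\xi)$ has drift at most $-c(i)w^\delta(i)$ at each $i\ne0$. Define $V$ by lowering its value at $0$ to zero, which preserves this inequality. We have $V\le(1+L)w^\delta$ and $QV(0)\le d+q(0)(w^\delta(0)+L)$, so (2.2) holds in $\mathcal G$.

If $j>n\ge\max E$, then $V(j)\ge\max_{S_n}V$. Redirecting jumps therefore cannot increase $QV$. Finally, if $D=\{0\}$, then $E=\{0\}$ and $L=d$. ∎

In the remainder of this section and in Section 3, Assumption 2.1 is in force. We work in a fixed $\mathcal G_n$, with $n_0\le n\le\infty$, and often omit the index $n$. The constants $C_2,C_3,\ldots$ depend only on $\delta$, $\underline c$, $M$, $w(0)$ and $C_1$. Put
$$p=\frac1{4\delta},\qquad\theta=1-\frac1\delta=1-4p,\qquad c_0=\frac{\underline c}{C_1},\qquad f=\frac{V^p}{pc_0},\qquad v=\frac{\delta V^{1/\delta}}{c_0}.$$
For $0<s\le1$, concavity gives $QV^s\le sV^{s-1}QV$ off $0$, and we also have $V^s\le V$. Hence $f,v\in\mathcal B_w$ satisfy, with $C_2=C_1/(pc_0)$,
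$$Qf\le-1\ \text{ and }\ Qv\le-w\ \text{ off }0,\qquad Qf(0)\le C_2,\qquad Qv(0)\le C_2.\tag{2.3}$$

**Lemma 2.4.** *Let $Q$ be a generator, and let $u\in\mathcal B_w$ with $u(0)=0$.*

(i) *If $Qu\ge0$ off $0$, then $u\le0$.*

(ii) *If $Qu\le\gamma$ on $S_n$ for a constant $\gamma$, then $\gamma\ge0$ and $u\ge-\gamma f$.*

*Proof.* (i) For $\epsilon>0$, the function $u-\epsilon V$ attains its maximum, since $\delta>1$. At a maximizer $i\ne0$ we would have $0\ge Q(u-\epsilon V)(i)>0$. So $u\le\epsilon V$, and we let $\epsilon\downarrow0$.

(ii) Part (i), applied to $-u-\gamma^+f$, gives $u\ge-\gamma^+f$. If $\gamma<0$, then $u\ge0$ and so $Qu(0)\ge0>\gamma$, a contradiction. ∎

For $h\in\mathcal B_w$ and a stationary strategy $\pi$ of player 1, define
$$Hh(i)=\max_\phi\min_\psi\Big\{r(i,\phi,\psi)+\sum_jq_{ij}(\phi,\psi)h(j)\Big\},$$
$$H^\pi h(i)=\min_b\Big\{r(i,\pi(i),b)+\sum_jq_{ij}(\pi(i),b)h(j)\Big\}.$$
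We have $\sum_{j\ne i}q_{ij}V(j)\le C_1+q(i)V(i)$ and $w(j)/V(j)\to0$. Thus the series converge uniformly in the actions and on bounded subsets of $\mathcal B_w$. In particular, the local game defining $Hh(i)$ has a continuous payoff, and hence a saddle point.

The next result is standard under somewhat different hypotheses [3,13]. We prove it because we place no growth condition on $q(i)$.

**Proposition 2.5.** *The equations $g^*=Hh^*$ and $g^\pi=H^\pi h^\pi$ have unique solutions in $\mathbb R\times\mathcal B_w$ with $h^*(0)=h^\pi(0)=0$. The number $g^*$ is the value of the game, and $g^\pi=\inf_{\pi^2}J(i,\pi,\pi^2)$. Moreover, for a constant $C_3>0$,*
$$0\le g^*-g^\pi\le C_3,\qquad-(g^*-g^\pi)f\le h^*-h^\pi\le C_3V^{1/\delta}.\tag{2.4}$$

*Proof.* We treat $H$; the arguments for $H^\pi$ are the same, with player 1 restricted to the single action $\pi(i)$.

Let $\bar g=M(w(0)+C_2)$. The box of pairs $(g,h)$ with $|g|\le\bar g$ and $|h|\le(M+\bar g)v$ is convex and compact in the product topology, and each $Hh(i)$ is continuous on it. Map $g$ to $Hh(0)$, map $h(i)$ to $h(i)+Hh(i)-g$ for $i\ne0$, and project each coordinate onto its interval. By the Schauder–Tychonoff theorem, this map has a fixed point $(g,h)$.

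Suppose that $Hh(i)>g$ for some $i\ne0$. Then $h(i)=(M+\bar g)v(i)$, so $Qh(i)\le-(M+\bar g)w(i)$ for every generator. This gives $Hh(i)\le-\bar g\le g$, a contradiction. The reverse inequality is excluded in the same way, so $Hh=g$ off $0$.

Suppose that $Hh(0)>g$. Then $g=\bar g\ge0$, and the generator formed by the saddle points satisfies $Q(h-Mv)\ge0$ off $0$. Hence $h\le Mv$ and $Hh(0)\le\bar g$, again a contradiction. By symmetry, $Hh(0)=g$.

If $(g,h)$ and $(g',h')$ are two solutions, form $Q$ from optimal actions of player 1 for $h'$ and of player 2 for $h$. Then $Q(h-h')\le g-g'$. Lemma 2.4(ii) and symmetry give uniqueness. The same argument, with $\pi$ and optimal actions of player 2 for $h^*$, gives the lower bounds in (2.4). The upper bounds hold because both solutions lie in the box.

For the interpretation of $g^*$, let $\tau_m$ be the exit time from $\{0,\ldots,m\}$. Under any Markov strategies, $E\,w^\delta(x(T\wedge\tau_m))\le w^\delta(i)+dT$. Thus the process does not explode, the variables $h^*(x(T\wedge\tau_m))$ are uniformly integrable, and $E|h^*(x(T))|=o(T)$. If player 1 uses locally optimal actions for $h^*$, Dynkin's formula at $T\wedge\tau_m$ gives, as $m\to\infty$,
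$$E\int_0^Tr\,dt\ge g^*T+h^*(i)-E\,h^*(x(T)).$$
If player 2 does so, the reverse inequality holds. Divide by $T$ and let $T\to\infty$. ∎

## 3. Convergence rate of the policy iteration algorithm

The PIA starts from any stationary strategy $\pi_0$ of player 1 and repeats two steps, for $k=0,1,\ldots$

- *Optimization.* Find $(g_k,h_k)\in\mathbb R\times\mathcal B_w$ with $g_k=H^{\pi_k}h_k$ and $h_k(0)=0$.
- *Minimax improvement.* Choose any $\pi_{k+1}$ with $H^{\pi_{k+1}}h_k=Hh_k$.

Thus $g_k$ is the payoff that $\pi_k$ guarantees. The roles of the players can be exchanged. We write $g_{n,k}$, $h_{n,k}$, $g_n^*$ and $h_n^*$ when the dependence on $n$ matters.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\omega$ be given by (1.1). There is a constant $C$, depending only on $\delta,\underline c,M,w(0)$ and $C_1$, such that every run of the PIA on every $\mathcal G_n$, $n_0\le n\le\infty$, satisfies*
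$$0\le g_n^*-g_{n,k}\le C\,\omega(k/C),\qquad|h_n^*-h_{n,k}|\le C\,\omega(k/C)\,w^\delta\qquad(k\ge0).$$

**Corollary 3.2.** *Under Assumption 2.1, the error $\sup_{n_0\le n\le\infty}(g_n^*-g_{n,k})$ tends to zero as $k\to\infty$. Moreover:*

(i) *If $\kappa=O(w^\beta)$ with $\beta>0$, it is $O(k^{-(\delta-1)/\beta})$. In particular, it is $O(k^{1-\delta})$ if $q(i)\le w(i)$ for all $i$.*

(ii) *If $\kappa/c$ is bounded, it decreases geometrically.*

*Proof.* Since $w(i)^{1-\delta}\to0$ and each $K(i)$ is finite, $\omega(t)\to0$. For (i), maximize $R^{1-\delta}\exp(-t/(LR^\beta))$ over $R>0$, where $K\le Lw^\beta$. For (ii), use $\omega(t)\le\exp(-t/\sup_i K(i))$. ∎

**Remark 3.3.** A drift inequality for $w^\delta$ often comes for free. Suppose that $Qw\le-c_1w+d_1$ and $Qw^2\le c_2w^2+d_2$, with $c_1>0$ and $c_2\ge0$. For $1<\delta<2$, the inequality $x^\delta\le(2-\delta)x+(\delta-1)x^2$, applied to $x=w(j)/w(i)$, gives
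$$Qw^\delta(i)/w^\delta(i)\le-(2-\delta)c_1+(\delta-1)c_2+o(1)\qquad(i\to\infty).$$
So Assumption 2.1(i) holds whenever $0<\delta-1<c_1/(c_1+c_2)$.

### 3.1. One iteration

Put
$$\varepsilon_k=g^*-g_k,\qquad e_k=h^*-h_k,\qquad\Delta_k=g_{k+1}-g_k,$$
$$\rho_k=Hh_k-g_k\ge0,\qquad u_k=h_{k+1}-h_k+\Delta_kf.$$
Note that $e_{k+1}=e_k-u_k+\Delta_kf$.

**Lemma 3.4.** *We have $\Delta_k\ge0$ and $u_k\ge0$. There are generators $Q',Q''$ such that*
$$Q'e_k\ge-\rho_k\quad\text{and}\quad Q''u_k\le-\rho_k\quad\text{off }0,\tag{3.1}$$
$$\varepsilon_{k+1}\le C_2\Delta_k+Q'e_k(0).\tag{3.2}$$

*Proof.* Form $Q'$ from optimal actions of player 1 for $h^*$ and of player 2 for $h_k$. Form $Q''$ from $\pi_{k+1}$ and minimizing actions in $H^{\pi_{k+1}}h_{k+1}$. Then, on $S_n$,
$$Q'e_k\ge\varepsilon_k-\rho_k,\qquad Q''(h_{k+1}-h_k)\le\Delta_k-\rho_k.$$
Lemma 2.4(ii) gives $\Delta_k\ge0$ and $u_k\ge0$. Now (3.1) follows from (2.3) and $\varepsilon_k\ge0$.

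At state $0$ we have $Q''(h_{k+1}-h_k)(0)\ge-\Delta_kQ''f(0)\ge-C_2\Delta_k$. Hence $\rho_k(0)\le(1+C_2)\Delta_k$. Substituting this into $\varepsilon_k\le\rho_k(0)+Q'e_k(0)$ yields (3.2). ∎

The two inequalities in (3.1) involve different generators. The next lemma combines them at a cost that depends on $\kappa$, and not on the size of the transition rates.

**Lemma 3.5.** *Let $\zeta>0$, and let $\Psi\ge e_k$ be a function with $\Psi=O(w^\delta)$. Suppose that the set $\Gamma=\{\Psi-e_k<2\zeta\}$ is finite and does not contain $0$, and that $Q'\Psi<-4\zeta\kappa$ on $\Gamma$. Then $e_k-u_k\le\Psi-\zeta$ on $S_n$.*

*Proof.* Let $Z=\Psi-e_k+2\zeta\ge2\zeta$ and $Y=u_k+\zeta\ge\zeta$. It suffices to show that $ZY\ge4\zeta^2$, since then $Z+Y\ge4\zeta$, which is the assertion.

The set $\{ZY<4\zeta^2\}$ is contained in $\Gamma$. If it is nonempty, then $ZY$ attains its global minimum at one of its points $i$, where $Y(i)<2\zeta\le Z(i)<4\zeta$. By minimality, the inequality of arithmetic and geometric means, and (2.1),
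$$\begin{aligned}\frac{Q'Z(i)}{Z(i)}+\frac{Q''Y(i)}{Y(i)}&=\sum_{j\ne i}\Big(q'_{ij}\frac{Z(j)}{Z(i)}+q''_{ij}\frac{Y(j)}{Y(i)}-q'_{ij}-q''_{ij}\Big)\\&\ge\sum_{j\ne i}\Big(2\sqrt{q'_{ij}q''_{ij}}-q'_{ij}-q''_{ij}\Big)\ge-\kappa(i).\end{aligned}$$
On the other hand, by (3.1) the left-hand side is at most
$$\frac{Q'\Psi(i)}{Z(i)}+\rho_k(i)\Big(\frac1{Z(i)}-\frac1{Y(i)}\Big)\le\frac{Q'\Psi(i)}{Z(i)}<-\kappa(i).$$
This is a contradiction. ∎

### 3.2. A family of barriers

We shall bound $e_k$ by a concave function of $V$ that decreases with $k$, and apply Lemma 3.5 to its tangent lines. The curvature confines $\Gamma$ to states with comparable values of $V$. This lets the barrier descend at a different speed at each level of $V$.

Let $\chi(z)=p^{-1}\log(1+e^{pz})$. Then
$$z^+\le\chi(z)\le z^++1/p,\qquad0<\chi'\le\min\{1,p\chi\},\qquad0<\chi''\le p\chi'.\tag{3.3}$$

**Lemma 3.6.** *Let $U\ge0$ and $N\ge(2/p)(U+1+1/p)$. For $t\ge0$ and $x\ge1/2$, write $z=U-\log x$ and define*
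$$F_t(x)=x\exp\Big(\frac\theta N\,\chi(z)\,\chi(z+N-t)\Big),\qquad G_t(x)=-\frac{\partial}{\partial t}F_t(x).$$

(i) *$F_t(x)/x$ is at least $1$ and is nonincreasing in $x$. Also, $F_0(x)\ge e^{\theta U}x^{1/\delta}$, and $F_t(1)\le2$ for $t\ge2N$.*

(ii) *$0<G_t\le F_t$. Moreover, $G_t(x)$ is nonincreasing in $t$, and $G_t(x)/x^p$ is nondecreasing in $x$.*

(iii) *Let $\ell$ be the tangent line to $F_t$ at a point $x_0\ge1$. Then $\ell\ge F_t$ on $[1/2,\infty)$, and*
$$\ell(0)\ge G_t(x_0),\qquad x_0F_t'(x_0)\ge\frac{3pN\,G_t(x_0)}{\chi(U-\log x_0)},$$
$$\ell(x)-F_t(x)\ge\frac p{32}\,G_t(x_0)\quad\text{for }x\ge1/2,\ x\notin(x_0/2,2x_0).$$

*Proof.* Write $\chi_1=\chi(z)$, $\chi_2=\chi(z+N-t)$ and $y=\theta\chi_1\chi_2/N$. Primes on these three functions denote derivatives in $z$. Since $z\le U+1$, we have $\chi_1\le pN/2$ and $\chi_2\le N+pN/2$. From $y'=\theta(\chi_1'\chi_2+\chi_1\chi_2')/N$ and (3.3) we get
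$$0<y'\le\theta(1+p)\le1-3p,\qquad y''\le2py'.\tag{3.4}$$

(i) The first assertion follows from $y>0$ and $y'>0$. At $t=0$ we have $y\ge\theta z$, which gives the second. For $x=1$ and $t\ge2N$ we have $\chi_2\le1/p$, so $y\le1/2$.

(ii) We have $G_t=F_t\,\theta\chi_1\chi_2'/N$. Both $F_t$ and $\chi_2'$ decrease in $t$, and
$$G_t\le F_t\min\{y',\chi_1/N\}.\tag{3.5}$$
By (3.3) and (3.4),
$$\frac{\partial\log G_t}{\partial\log x}=1-y'-\frac{\chi_1'}{\chi_1}-\frac{\chi_2''}{\chi_2'}\in[p,1].\tag{3.6}$$
These facts prove (ii).

(iii) Differentiating in $x$ and using (3.4) and (3.5), we obtain
$$F_t-xF_t'=F_ty'\ge G_t,\qquad xF_t'=F_t(1-y')\ge3pNG_t/\chi_1,$$
$$-x^2F_t''=F_t\big(y'(1-y')-y''\big)\ge pF_ty'\ge pG_t.$$
This proves concavity and the first two inequalities. By (3.6), for $1/2\le x\le2x_0$,
$$-F_t''(x)\ge\frac{pG_t(2x_0)}{4x_0^2}\ge\frac{pG_t(x_0)}{4x_0^2}.$$
Taylor's formula gives the last inequality at $x_0/2$ and at $2x_0$, and the convexity of $\ell-F_t$ extends it beyond these points. ∎

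### 3.3. Proof of Theorem 3.1

*Step 1: the parameters.* Fix $T\ge1$, and put
$$U^*=\frac1\theta\log\frac1{\omega(T)},\qquad U=U^*-1-\frac1p,\qquad N=\frac2p\Big(\delta\log w(0)+\frac T\theta\Big).$$
We show that, for suitable constants $C_4$ and $C_5$,
$$\varepsilon_k\le C_4\,\omega(T)\quad\text{and}\quad|e_k|\le C_4\,\omega(T)\,w^\delta\qquad\text{whenever }k\ge C_5T.\tag{3.7}$$
If $U<0$, then $\omega(T)>e^{-\theta(1+1/p)}$ and (3.7) follows from (2.4). So let $U\ge0$. Since $\omega(T)\ge w(0)^{1-\delta}e^{-T}$, we have $N\ge2U^*/p$, and Lemma 3.6 applies.

For $i\ne0$, the definition of $\omega$ gives $V(i)^{-\theta}e^{-T/K(i)}\le e^{-\theta U^*}$. Hence $K(i)(U^*-\log V(i))\le T/\theta\le N$. By (3.3), it follows that
$$K(i)\le\frac N{\chi(U-\log x_0)}\qquad\text{if }1\le x_0\le e^U\text{ and }1\le V(i)\le2x_0.\tag{3.8}$$

Set
$$\lambda=C_3e^{-\theta U},\qquad\eta=\frac p{64C_1},\qquad\tau=\frac\eta{2+2C_2},$$
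$$m_k=\lambda F_{\tau k}(1),\qquad s_k=2C_1m_k-\varepsilon_k.$$
We claim that, for all $k\ge0$,
$$s_k\ge0,\qquad e_k\le\lambda F_{\tau k}(V)+s_kf\quad\text{off }0.\tag{3.9}$$
For $k=0$, this follows from (2.4) and Lemma 3.6(i), which gives $\lambda F_0(x)\ge C_3x^{1/\delta}$. Assume now that (3.9) holds for $k$.

*Step 2: the gain.* By (3.9) and Lemma 3.6(i), $e_k\le m_kV+s_kf$. Hence $Q'e_k(0)\le C_1m_k+C_2s_k$. Since $s_k+\Delta_k=2C_1m_k-\varepsilon_{k+1}$, inequality (3.2) gives
$$\varepsilon_{k+1}\le C_1m_k+C_2(2C_1m_k-\varepsilon_{k+1}).$$
Therefore
$$\varepsilon_{k+1}\le2C_1m_k\Big(1-\frac1{2+2C_2}\Big)\le2C_1(1-\tau)m_k\le2C_1m_{k+1},$$
where the last inequality uses $G_t\le F_t$. Thus $s_{k+1}\ge0$.

*Step 3: the bias.* Fix $i_0\ne0$ and let $x_0=V(i_0)$. If $x_0\ge e^U$, then (2.4) gives
$$e_{k+1}(i_0)\le C_3x_0^{1/\delta}\le\lambda x_0\le\lambda F_{\tau(k+1)}(x_0),$$
as required.

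Otherwise, let $\ell$ be the tangent line to $F_{\tau k}$ at $x_0$, and put
$$\Psi=\lambda\,\ell(V)+s_kf,\qquad\zeta=\eta\lambda\,G_{\tau k}(x_0).$$
By (3.9) and Lemma 3.6(iii), we have $\Psi\ge e_k$, and the set $\Gamma$ of Lemma 3.5 is contained in $\{x_0/2<V<2x_0\}$. This set is finite and does not contain $0$. For $i\in\Gamma$, we deduce from (2.2), (2.3), Lemma 3.6(iii) and (3.8) that
$$Q'\Psi(i)\le-\frac{\lambda c(i)}{2C_1}\,x_0F'_{\tau k}(x_0)\le-\frac{3p\lambda}{2C_1}\,G_{\tau k}(x_0)\,c(i)K(i)<-4\zeta\kappa(i).$$
Lemma 3.5 now yields
$$e_{k+1}(i_0)\le\lambda F_{\tau k}(x_0)-\zeta+(s_k+\Delta_k)f(i_0).$$
Here $s_k+\Delta_k=s_{k+1}+2C_1(m_k-m_{k+1})$. By Lemma 3.6(ii),
$$\lambda F_{\tau k}(x_0)-\lambda F_{\tau(k+1)}(x_0)\le\tau\lambda G_{\tau k}(x_0),$$
$$2C_1(m_k-m_{k+1})f(i_0)\le2C_2\tau\lambda\,G_{\tau k}(1)\,x_0^p\le2C_2\tau\lambda\,G_{\tau k}(x_0).$$
The two right-hand sides add up to at most $\zeta$. This proves (3.9) for $k+1$.

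*Step 4: conclusion.* If $k\ge2N/\tau$, then $m_k\le2\lambda$. By (3.9) and (2.4),
$$\varepsilon_k\le4C_1\lambda,\qquad|e_k|\le2\lambda V+4C_1\lambda f.$$
Since $\lambda=C_3e^{\theta(1+1/p)}\omega(T)$ and $2N/\tau\le C_5T$ for a constant $C_5$, we obtain (3.7).

For $k\ge C_5$, take $T=k/C_5$. For $k<C_5$, use (2.4) and $\omega(k/C_5)\ge w(0)^{1-\delta}/e$. As $\omega$ is nonincreasing, all the constants can be merged into one. ∎

## 4. Sharpness of the results

### 4.1. The rate

Fix $\delta>1$ and a nondecreasing function $\bar K:[1,\infty)\to[2,\infty)$. Consider all games that satisfy Assumption 2.1 with
$$c\equiv\tfrac12,\quad d=\tfrac32,\quad D=\{0\},\quad M=1,\quad w(0)=1,\quad q(0)\le1,\tag{4.1}$$
and for which $K(i)\le\bar K(w(i))$ for all $i$. Let $\mathcal E(k)$ be the supremum of $g_n^*-g_{n,k}$ over these games, their finite truncations, and all runs of the PIA. Put
$$\bar\omega(t)=\sup_{R\ge1}R^{1-\delta}e^{-t/\bar K(R)}.$$

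**Theorem 4.1.** *There is a constant $C$, depending only on $\delta$, such that*
$$C^{-1}\,\bar\omega(16k)\le\mathcal E(k)\le C\,\bar\omega(k/C)\qquad(k\ge0).$$
*If the condition $K(i)\le\bar K(w(i))$ is replaced by $q(i)\le w(i)$, the supremum lies between $C^{-1}k^{1-\delta}$ and $Ck^{1-\delta}$ for $k\ge1$.*

The construction places a version of the Big Match [2] at each scale of $w$. The fact that simultaneous moves can make policy iteration as slow as value iteration is known for reachability games [5].

*Proof.* The upper bounds follow from Theorem 3.1 and the last assertion of Lemma 2.3. When $q\le w$, we use $K\le5w$.

For the lower bound, choose weights $\nu_m>0$ with $\sum_{m\ge1}\nu_m=1$, and put
$$\alpha_m=\nu_m2^{-m\delta}/3,\qquad\Lambda_m=\bar K(2^m)/8.$$
Block $m$ consists of the states $3m-2$, $3m-1$ and $3m$, on which $w=2^m$. The game is as follows.

- State $0$ has payoff $0$ and jumps to each state of block $m$ at rate $\alpha_m$. Every other state jumps to $0$ at rate $1$.
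- States $3m-1$ and $3m$ have payoffs $-2^m$ and $2^m$, respectively, and no other transitions.
- In state $3m-2$ the actions are $a\in\{-1,1\}$ and $b\in\{0,1\}$. If $b=0$, the payoff is $a2^m$. If $b=1$, the payoff is $-a2^m$, and there is an additional jump at rate $\Lambda_m$ to whichever of $3m-1$ and $3m$ has that payoff.

The players have no choices in the other states. The game is irreducible under all stationary strategies. We have $Qw^\delta=1-w^\delta\le-w^\delta/2$ off $0$ and $Qw^\delta(0)\le1$, so (4.1) holds. Also, $K(3m-2)=1+4\Lambda_m\le\bar K(2^m)$, and $K=1$ elsewhere.

Let $(g,h)$ solve either equation of Proposition 2.5. Then $h(3m-1)=-2^m-g$ and $h(3m)=2^m-g$. Write $h(3m-2)=2^mx_m-g$. The equation at state $0$ reads
$$g=\frac{\sum_m\alpha_m2^mx_m}{1+3\sum_m\alpha_m}.\tag{4.2}$$
Suppose that player 1 uses a mixed action with mean $s$ in state $3m-2$. The local payoffs for $b=0$ and $b=1$ are then
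$$g+2^m(s-x_m)\qquad\text{and}\qquad g-2^m(1+\Lambda_m)(s+x_m).$$
Thus the optimization step gives $x_m=-|s|$. The improvement step must equalize the two payoffs, so the new mean is $\Lambda_m|s|/(\Lambda_m+2)$. The optimality equation is solved by $x_m\equiv0$, and hence $g^*=0$.

Start from $s=1$ in every block. At iteration $k$ we have $x_m=-(1+2/\Lambda_m)^{-k}$, and (4.2) gives
$$g^*-g_k\ge\frac16\sum_{m\ge1}\nu_m\,2^{m(1-\delta)}\,e^{-16k/\bar K(2^m)}.\tag{4.3}$$
Now truncate at $n=3l$, keeping all actions and redirecting jumps to $n$. The recursion in the first $l$ blocks and the denominator of (4.2) are unchanged. The redirected jumps contribute the same amount to $g_n^*$ and to $g_{n,k}$. Therefore $g_n^*-g_{n,k}$ increases to $g^*-g_k$ as $l\to\infty$.

Given $R\ge1$, let the weights concentrate on an index $m$ with $R\le2^m\le2R$. Taking the supremum over $R$ gives $\mathcal E(k)\ge2^{1-\delta}\bar\omega(16k)/6$.

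Finally, if $\bar K(R)=4R$, the game satisfies $q\le w$, and $\bar\omega(16k)\ge e^{-4}k^{1-\delta}$. ∎

Inequality (4.3) also applies to a single game for all $k$ at once. With $\bar K(R)=4R$ and $\nu_m$ proportional to $m^{-2}$, the error is at least a constant multiple of $k^{1-\delta}/\log^2k$ for $k\ge2$. With any unbounded $\bar K$, the convergence is not geometric. So the boundedness hypothesis in Corollary 3.2(ii) cannot be replaced by any unbounded growth condition.

### 4.2. The drift condition

**Theorem 4.2.** *There is a game with $q\le w$, irreducible under all stationary strategies, that satisfies conditions (i)–(iv) of Assumption 2.1 with $\delta=1$ and has the following property. For a suitable initial strategy, the truncations that keep all actions and redirect jumps to $n$ satisfy*
$$\liminf_{n\to\infty}\,(g_n^*-g_{n,k})\ge\tfrac12\qquad\text{for every }k.$$
*On $\mathcal G$ itself, the PIA remains forever at this strategy, which is not optimal.*

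The mechanism is the one that makes policy improvement fail in negative dynamic programming [14]. The point here is that the drift inequality for $w$ does not exclude it. There is no conflict with the convergence of the PIA for fixed $n$ proved in [11].

*Proof.* Player 2 has a single action. State $0$ has payoff $2$ and jumps to $1$ at rate $1$. For $i\ge1$, let $A(i)=\{1,2^i\}$ and
$$q_{i,i+1}(a)=a,\qquad q_{i0}(a)=a+1,\qquad r(i,a)=-2^i-\tfrac12\mathbf I_{\{a=2^i\}}.$$
We call the two actions *slow* and *fast*. Take $w(0)=1$ and $w(i)=2^{i+2}$ for $i\ge1$. Then $q\le w$, $|r|\le2w$, and $Qw(i)=-w(i)+a+1\le-w(i)/2$ for $i\ge1$.

Under the fast strategy, an excursion from $0$ reaches $i$ with probability at most $2^{1-i}$. A visit to $i$ has expected cost $1/2$ if $i<n$, and at most $1$ if $i=n$. The expected cost of an excursion is therefore at most $1$, and so is its expected duration. A stay at $0$ has mean duration $1$ and mean reward $2$. By the renewal reward theorem, the fast strategy earns at least $1/2$ in every $\mathcal G_n$ and in $\mathcal G$.

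For the slow strategy in $\mathcal G$, the optimization step reads
$$g=2+h(1),\qquad g=-2^i+h(i+1)-3h(i)\quad(i\ge1).\tag{4.4}$$
The sequence $h(i)+2^i+g/2$ is then geometric with ratio $3$, so it vanishes if $h\in\mathcal B_w$. Hence the only solution in $\mathbb R\times\mathcal B_w$ is $g=0$ and $h(i)=-2^i$ for $i\ge1$. For this $h$, the local payoff is $0$ for the slow action and $-1/2$ for the fast one. So the PIA on $\mathcal G$ never leaves the slow strategy.

Start the PIA on each $\mathcal G_n$ from the slow strategy. The function $2^i\mathbf I_{\{i\ne0\}}$ has drift at most $-2^i$ off $0$. Thus, under any stationary strategy, the expected cost incurred from $i$ before reaching $0$ is at most $2^i+1/2$, while the expected time is at most $1$. It follows that $|g_{n,k}|\le2$ and $|h_{n,k}(i)|\le2^i+3$.

We show by induction on $k$ that, for each fixed $i$, the $k$th strategy is slow at $i$ for all large $n$. This is true for $k=0$. If it is true for $k$, every pointwise limit point of $(g_{n,k},h_{n,k})$ solves (4.4) and lies in $\mathbb R\times\mathcal B_w$. Hence $g_{n,k}\to0$ and $h_{n,k}(i)\to-2^i$ for $i\ge1$. The slow action is then strictly better at each fixed $i$ for large $n$, which completes the induction. In particular, $g_{n,k}\to0$ for every $k$, whereas $g_n^*\ge1/2$. ∎

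## 5. An application to a population system

Let the state be the size of a population. Player 1 can raise its birth rate and player 2 its death rate, using actions $a,b\in[0,1]$. In state $i$:

- births occur at rate $1+\lambda i+a\,i^\sigma$;
- deaths occur at rate $\mu i+b\,i^\sigma$;
- catastrophes, which empty the population, occur at rate $\nu$.

Here $\lambda,\mu>0$, $\nu\ge0$, $\nu>\lambda-\mu$ and $0<\sigma<1$. The payoff rate is continuous in the actions and satisfies $|r(i,a,b)|\le M(i+1)$. The largest transition rate of $\mathcal G_n$ has order $n$, so uniformization gives a contraction factor no better than $1-O(1/n)$.

Take $w(i)=i+1$. As $i\to\infty$, the ratio $Qw^\delta(i)/w^\delta(i)$ tends to $\delta(\lambda-\mu)-\nu$, uniformly in the actions. Hence Assumption 2.1 holds, with constant $c$, for every $\delta>1$ such that $\delta(\lambda-\mu)<\nu$. The inequality $(\sqrt{x+y}-\sqrt x)^2\le y^2/(4x)$ gives
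$$\kappa(i)\le\frac14\Big(\frac1\lambda+\frac1\mu\Big)\,i^{2\sigma-1}\qquad(i\ge1).$$
Corollary 3.2 now gives the following rates, uniformly for $n_0\le n\le\infty$ and over all choices of the finite action sets.

- If $\sigma\le1/2$, the PIA converges geometrically, although the transition rates and their controlled parts are unbounded.
- If $\sigma>1/2$, the error is $O(k^{-(\delta-1)/(2\sigma-1)})$ for each $\delta$ as above.
- If $\lambda<\mu$, the convergence is geometric for every $\sigma\in(0,1)$.

For the last statement, take instead $w(i)=z^i$ and $\delta=2$, where $z>1$ and $z^2<\mu/\lambda$. Then
$$Qw^2(i)/w^2(i)=(z^2-1)(\lambda-\mu/z^2)\,i+o(i).$$
So $c(i)$ can be chosen proportional to $i+1$, and $\kappa/c$ is bounded. In the first and third cases, therefore, $O(\log(1/\epsilon))$ iterations give the value of $\mathcal G_n$ to within $\epsilon$, with a constant that does not depend on $n$.
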